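# Restless Bandits with Individual Constraints: Exact Decoupling in Finite Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Policies for restless bandits are designed on a relaxation in which every arm runs alone and the capacity holds only in expectation. Existing theory shows that the real system approximates such a design when the number of arms $N$ is large. We show that randomized designs can be realized exactly. Take $N$ heterogeneous arms that mix under random activation, and give each any Markov policy with activation probabilities in $[\epsilon,1-\epsilon]$. If $N$ exceeds a threshold depending only on $\epsilon$ and the mixing time, there is a scheduler under which each arm's infinite trajectory has exactly its designed law, while the number of active arms is always the floor or the ceiling of its expectation. Consequently, under a probabilistic fairness requirement, the restless bandit with individual penalty constraints has zero relaxation gap at finite $N$. Its average-reward feasibility and optimal value are then given exactly by a linear program. Mixing designs with balanced loads, including deterministic ones, become exactly realizable after a perturbation of order $1/\sqrt N$ per arm on average, and this order is optimal.

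## 1 Introduction

In a restless multi-armed bandit (RMAB), a controller may activate at most $C$ of $N$ controlled Markov chains in each step. When the arms are users of a network, each may also have a service requirement, such as an energy budget or a limit on its age of information. Zamir and Hou [1] model these requirements as individual penalty constraints. They relax the capacity constraint, solve one constrained problem per user, and derive the Penalty-Optimal Whittle (POW) index. Their optimality theorem concerns the steady state of the fluid limit. It assumes global attractors and a strict index separator, and it controls the average penalty of a group of identical users.

A requirement, however, belongs to one user in one finite system. Suppose the relaxation promises each user a certain service process. Can a finite system with a hard capacity keep all of these promises exactly?

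There is reason to expect that it cannot. Demand fluctuates on the scale $\sqrt N$, so a fully loaded system must regularly override some users. Each override changes later states and therefore later demand. Overrides also correlate the users, so a user's own history carries information about future congestion. Exactness requires that none of this be visible to any user, after any history, however long or unlikely.

We prove that all of it can be hidden, without spare capacity. The conclusion concerns the whole law of a user's trajectory. It therefore carries every individual guarantee from the design to the real system, including discounted and average penalties, variances, delay tails and exponential moments. No indexability, global attractor, non-degeneracy or strict feasibility is assumed.

Our contributions are the following.

1. We construct a scheduler that preserves each arm's law while rounding the total number of activations (Section 4).
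2. We prove that every profile of $\epsilon$-fair Markov policies can be implemented exactly once $N\ge N_0$. The threshold does not depend on the horizon, the discount factor, the numbers of states or the number of arm types (Theorem 2).
3. We deduce that the $\epsilon$-fair RMAB with individual penalty constraints has zero relaxation gap (Theorem 3). We extend exact implementation to small perturbations of deterministic policies (Theorem 4).
4. We show that neither randomization nor mixing can be dropped, and that the size of the perturbation has optimal order (Section 6).

These are achievability results. The average-reward value and the users' optimal policies are computable in polynomial time, but we do not claim this for the scheduler. Our bound on $N_0$ is large.

## 2 Related work

The relaxation is due to Whittle [2]. Weber and Weiss [3] and Verloop [4] proved asymptotic optimality under a global attractor condition. Hong et al. [5] obtained an $O(1/\sqrt N)$ gap per arm without it, and Zhang, Hong and Wang [6] extended this to fully heterogeneous arms. For identical arms under non-degeneracy and stability conditions, the gap is exponentially small [7, 8], and it is $O(1/N)$ for general weakly coupled problems [9]. All of these results bound a loss of reward. None preserves the law of an individual arm.

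Exact preservation is known when the dynamics play no role. Dependent rounding [10] matches prescribed activation probabilities with a fixed total. Herlihy et al. [11] use it to give every restless arm an activation probability in a prescribed interval, but their probabilities do not depend on the states. Border's theorem [12] characterizes the type-dependent probabilities that are feasible in one round with independent types. Lin et al. [13] apply it in repeated allocation with independent requests. In our setting the type of an arm is its entire history, and the scheduler itself makes the types dependent. To our knowledge, exact implementation in this setting is new.

We borrow several tools. Our recovery rule adapts the ID policy of [5], and our forecast norm adapts the projections of [6]. Adjusting a decision probability so that a marginal comes out exactly appears in [14]. Hiding rare failures in independent noise goes back to [15]. Our rounding is the rejective sampling of Hájek [16]. The new steps are a drift bound conditional on the full histories of any two arms (Lemma 3) and a Border-type inequality that holds uniformly in time (Lemma 4).

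## 3 System Model and Problem Formulation

Arm $n\in\{1,\dots,N\}$ has a finite state space $S_n$, actions $a\in\{0,1\}$ and a kernel $P_n(s'|s,a)$. Its reward $r_n(s,a)$ and penalty $g_n(s,a)$ lie in $[0,1]$. The initial states are independent with laws $y_n$, which may be point masses. Given the states and actions, the arms move independently.

The history of arm $n$ is $H_{n,t}=(s_{n,0},a_{n,0},\dots,s_{n,t})$, and $\mathcal F_t$ is generated by all the histories. A *scheduler* chooses the actions from the past and its own randomness. For an integer capacity $C$, the problem of [1] is

$$
\begin{aligned}
\textbf{SYSTEM:}\quad \max\ & E\sum_t\sum_n\beta^t r_n(s_{n,t},a_{n,t})\\
\text{s.t. }\ & E\sum_t\beta^t g_n(s_{n,t},a_{n,t})\le \frac{B_n}{1-\beta}\quad\forall n,\qquad \sum_n a_{n,t}\le C\quad\forall t .
\end{aligned}
$$

A Markov policy activates arm $n$ at time $t$ with probability $\pi_{n,t}(s_{n,t})$. The *solo law* $Q_n$ of a single-arm policy is the law of the trajectory when the arm follows that policy with no capacity constraint. The *loads* are $\rho_{n,t}=E_{Q_n}a_{n,t}$ and $\rho_t=\sum_n\rho_{n,t}$.

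**Definition 1 (Exact implementation).** A scheduler *implements* $N$ single-arm policies exactly if the trajectory of each arm $n$ has law $Q_n$ and, almost surely,
$$\sum_n a_{n,t}\in\{\lfloor\rho_t\rfloor,\lceil\rho_t\rceil\}\qquad\text{for all }t.$$

Such a scheduler respects the capacity whenever $\rho_t\le C$, including when $\rho_t=C$.

**Definition 2 (Fairness).** Let $0<\epsilon\le1/2$. A scheduler or single-arm policy is *$\epsilon$-fair* if $P(a_{n,t}=1\mid H_{n,t})\in[\epsilon,1-\epsilon]$ for all $n$ and $t$. For a Markov policy we require this at every state.

This is a state-dependent version of the requirement in [11].

For a stochastic matrix $P$, let $\operatorname{dob}(P)$ be the largest total variation distance between two rows. This coefficient is submultiplicative. A Markov policy is *$m$-mixing* if every product of $m$ consecutive transition matrices under it has coefficient at most $1/2$.

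**Assumption 1.** For every arm, the fair-coin policy $\pi\equiv1/2$ is $\tau_0$-mixing. We denote its matrix by $\bar P_n$.

An arm satisfies this for some $\tau_0$ as soon as one stationary policy makes it an aperiodic unichain. Throughout, $O(\cdot)$ hides absolute constants only.

## 4 An Exact Scheduler

The scheduler absorbs ordinary fluctuations through actions that have almost no effect on later demand. It handles rare large fluctuations by overriding a reserve of arms. We first assume that suitable actions exist. Section 5 shows how to obtain them.

### 4.1 Flexible Systems

**Definition 3 (Flexible system).** Let $\tau\ge1$ be an integer, $0<\alpha\le1/2$, $U\ge\sqrt N$ and $K\ge(\tau/\alpha)^{c_0}$, where $c_0\ge2$ is a sufficiently large absolute constant. Put
$$\epsilon_n=\exp\big(-\max\{K,n/U\}/\sqrt K\big).$$
Suppose each arm has a Markov policy and a set of *free* states, at which $\pi_{n,t}=1/2$. Let $\chi_{n,t}$ indicate that $s_{n,t}$ is free. The system is *flexible* if the following hold under the solo dynamics, for all $n$ and $t$.

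* **(F1)** For $\ell\ge0$, the function $s\mapsto E[a_{n,t+\ell}\mid s_{n,t}=s]$ has oscillation at most $2\cdot2^{-\ell/\tau}$.
* **(F2)** There are constants $\sigma_n$ with $E\chi_{n,t}=\sigma_n$ and $E[\chi_{n,t+\ell}\mid s_{n,t}=s]=\sigma_n$ for all $s$ and all $\ell\ge\tau$.
* **(F3)** At a free state, switching $a_{n,t}$ changes the conditional means of $a_{n,t+\ell}$ and $\chi_{n,t+\ell}$ by at most $K^{-3}2^{-\ell/\tau}$, for $\ell\ge1$.
* **(F4)** We have $\pi_{n,t}\in[\epsilon_n,1-\epsilon_n]$ and $\sigma_n\ge\epsilon_n$, and $M:=\sum_n\sigma_n$ lies in $[K^2U,2K^2U]$.
* **(F5)** We have $\alpha k\le\sum_{n\le k}\rho_{n,t}\le(1-\alpha)k$ for all integers $k\in[\sqrt N,N]$.

We use the constants
$$\theta=2^{-1/(2\tau)},\qquad b=\frac4{1-\theta},\qquad \kappa=\frac{\alpha(1-\theta)}{5b},\qquad R=KU,\qquad\gamma=K^{-1/2}.$$

### 4.2 Rounding

**Lemma 1.** Let $p\in(0,1)^N$ and $d=\sum_np_n(1-p_n)\ge20$. There is a random $a\in\{0,1\}^N$ with mean $p$, whose sum is the floor or ceiling of $\sum_np_n$, such that for all $n\ne m$ and $i,j\in\{0,1\}$:

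(a) $P(a_n=i,a_m=j)=(1+O(1/d))\,P(a_n=i)P(a_m=j)$.

(b) Given $(a_n,a_m)=(i,j)$, the other coordinates are negatively associated, and their mean vector moves by at most $2$ in $\ell_1$.

Part (a) is essentially Hájek's estimate. Appendix A gives a short proof.

### 4.3 Forecasts and the Reserve

The forecast vector $x_{n,t}$ is a function of $s_{n,t}$ with two coordinates for each lag $\ell\ge0$:
$$x_{n,t}(\ell)=E_{Q_n}[a_{n,t+\ell}\mid s_{n,t}]-\rho_{n,t+\ell},\qquad x'_{n,t}(\ell)=E_{Q_n}[\chi_{n,t+\ell}\mid s_{n,t}]-\sigma_n .$$
Define $\|x\|=\sum_\ell\theta^{-\ell}(|x(\ell)|+|x'(\ell)|)$. The shift $T$, which discards lag $0$ and lowers the other lags by one, satisfies $\|Tx\|\le\theta\|x\|$.

Let $\psi_{n,t}=E[x_{n,t+1}\mid s_{n,t},a_{n,t}=1]-E[x_{n,t+1}\mid s_{n,t},a_{n,t}=0]$. Under any scheduler,
$$E[x_{n,t+1}\mid s_{n,t},a_{n,t}]=Tx_{n,t}+\big(a_{n,t}-\pi_{n,t}(s_{n,t})\big)\psi_{n,t}.\tag{1}$$
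By (F1) and (F2), the lag-$\ell$ coordinates of $x_{n,t}$ and $\psi_{n,t}$ are at most $2\theta^{2\ell}$ in absolute value, so both vectors have norm at most $b$. At a free state, (F3) bounds the coordinates of $\psi_{n,t}$ by $K^{-3}\theta^{2\ell}$.

The *reserve size* $\Phi_t$ is defined by $\Phi_{-1}=0$, $x_{n,-1}=0$ and
$$\xi_t=\max_{k\ge\Phi_{t-1}}\Big\|\sum_{n>k}(x_{n,t}-Tx_{n,t-1})\Big\|,\qquad \Phi_t=(1-\kappa)\Phi_{t-1}+\frac4\alpha(\xi_t+b).\tag{2}$$
Here $k$ is real and empty sums are zero.

**Lemma 2.** On every sample path, $\big\|\sum_{n>\Phi_t}x_{n,t}\big\|\le\alpha\Phi_t/4$ and $\big\|\sum_nx_{n,t}\big\|\le2b\Phi_t$.

*Proof.* Let $h_t(k)=\max_{k'\ge k}\|\sum_{n>k'}x_{n,t}\|$. This function is nonincreasing, and $h_t(k')\le h_t(k)+b(k-k'+1)$ for $k'\le k$. We show that $h_t(\Phi_t)\le\alpha\Phi_t/4$. At $t=0$ this follows from $h_0(0)=\xi_0$. If it holds at $t$, then $h_{t+1}(\Phi_t)\le\theta\alpha\Phi_t/4+\xi_{t+1}$. Hence
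$$h_{t+1}(\Phi_{t+1})\le h_{t+1}((1-\kappa)\Phi_t)\le(\theta\alpha/4+b\kappa)\Phi_t+\xi_{t+1}+b\le\alpha\Phi_{t+1}/4,$$
because $\kappa(4b+\alpha)\le\alpha(1-\theta)$. The arms $n\le\Phi_t$ add at most $b\Phi_t$ to the norm. ∎

### 4.4 The Scheduler

We write $\pi_n$ for $\pi_{n,t}(s_{n,t})$ and drop the time index when it is $t$. Expectations refer to the law generated by the earlier time steps.

**Algorithm 1 (time $t$).**

1. Compute $\Phi_t$, and let $G=\{\Phi_t\le R\}$.
2. *Recovery.* Outside $G$, call the arms $n\le k:=\min\{N,\lfloor\Phi_t\rfloor\}$ *forced*, and define $q$ by $kq+\sum_{n>k}\pi_n=\rho_t$. Put $v_n=q-\pi_n$ for forced arms. Put $v_n=0$ in all other cases.
3. *Compensation.* Put
$$c_n=-\frac{E[v_n\mid H_{n,t}]}{P(G\mid H_{n,t})},\qquad e_n=v_n+c_n1_G,\qquad Y=\sum_n(\pi_n+e_n)-\rho_t .$$
Then $E[e_n\mid H_{n,t}]=0$, and $Y=0$ outside $G$.
4. *Balancing.* Choose $\mathcal F_t$-measurable variables $w_n$ with
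$$|w_n|\le\gamma\chi_n1_G,\qquad\sum_nw_n=-Y,\qquad E[w_n\mid H_{n,t}]=0.\tag{3}$$
5. Draw the actions by Lemma 1 with $p_n=\pi_n+e_n+w_n$.

In the recovery step, $kq=\sum_{n\le k}\rho_{n,t}-\sum_{n>k}x_{n,t}(0)$. So (F5) and Lemma 2 give $q\in[\alpha/2,1-\alpha/2]$.

**Theorem 1.** On a flexible system, Algorithm 1 can be carried out at every time, and it implements the given policies exactly.

*Proof.* Appendix B proves that every step can be carried out. The main point is that (3) always has a solution. Given this, $\sum_np_n=\rho_t$, so the number of activations is the floor or ceiling of $\rho_t$. Moreover, $E[a_{n,t}\mid H_{n,t}]=\pi_{n,t}(s_{n,t})$, and the next state is drawn from $P_n$. By induction, $H_{n,t}$ has its solo law for every $t$. ∎

## 5 Exactness of the Relaxation

**Theorem 2 (Exact decoupling).** There is a threshold
$$N_0(\epsilon,\tau_0)=\exp\big(O(\tau_0^2\ln^2(1/\epsilon))\big)$$
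such that, under Assumption 1 and for $N\ge N_0$, any $N$ Markov policies that are $\epsilon$-fair can be implemented exactly.

*Proof.* An $\epsilon$-fair policy can be viewed as using a fair coin in a random $\epsilon$-fraction of the steps. The scheduler samples these steps in advance. A coin that is followed by a long run of further coins has almost no effect on later demand, so it provides a free state. This makes the system flexible without changing any solo law. Appendix C gives the details. ∎

We next characterize everything that an $\epsilon$-fair scheduler can achieve. Let $\mathcal Z$ be the set of nonnegative arrays satisfying, for all indices,
$$
\begin{gathered}
\sum_az_{n,s,a,0}=y_n(s),\qquad \sum_az_{n,s,a,t+1}=\sum_{s',a'}P_n(s|s',a')z_{n,s',a',t},\\
z_{n,s,a,t}\ge\epsilon\sum_{a'}z_{n,s,a',t},\qquad\sum_{n,s}z_{n,s,1,t}\le C .
\end{gathered}
$$
The stationary counterpart, with the penalty constraints included, is
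$$
\begin{aligned}
\textbf{Fair-Relaxed:}\quad\max_{z\ge0}\ &\sum_{n,s,a}r_n(s,a)z_{n,s,a}\\
\text{s.t. }\ &\sum_{s,a}z_{n,s,a}=1,\qquad\sum_az_{n,s,a}=\sum_{s',a'}P_n(s|s',a')z_{n,s',a'},\\
&z_{n,s,a}\ge\epsilon\sum_{a'}z_{n,s,a'},\qquad\sum_{s,a}g_n(s,a)z_{n,s,a}\le B_n,\qquad\sum_{n,s}z_{n,s,1}\le C.
\end{aligned}
$$
The *average version* of SYSTEM maximizes the lower limit of the expected time-average reward. It requires the upper limit of each expected time-average penalty to be at most $B_n$.

**Theorem 3 (Zero gap).** Let Assumption 1 hold, let $N\ge N_0(\epsilon,\tau_0)$, and restrict attention to $\epsilon$-fair schedulers that respect the capacity in every step.

(a) The achievable arrays $z_{n,s,a,t}=P(s_{n,t}=s,a_{n,t}=a)$ are exactly the elements of $\mathcal Z$. Hence, for every $\beta$, imposing the capacity only in expectation at each time changes neither the feasibility nor the value of SYSTEM.

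(b) For any initial laws, the average version is feasible if and only if Fair-Relaxed is feasible. In that case the two optimal values are equal and are attained.

*Proof.* (a) The marginals of any such scheduler lie in $\mathcal Z$. Conversely, given $z\in\mathcal Z$, put $\pi_{n,t}(s)=z_{n,s,1,t}/\sum_az_{n,s,a,t}$, or $1/2$ when the denominator vanishes. These policies are $\epsilon$-fair. By induction on $t$, their solo marginals are $z$, so $\rho_t\le C$. Theorem 2 implements them.

(b) For a feasible scheduler, every limit point of the time averages of its marginals is feasible for Fair-Relaxed. This gives necessity and the upper bound.

Conversely, let $z^*$ be feasible for Fair-Relaxed, which forces $C\ge\epsilon N$. By (a), it suffices to find an array in $\mathcal Z$ that converges to $z^*$. Define stationary policies $\pi^*_n$ from $z^*$ as above. All $\epsilon$-fair policies are $\tau_1$-mixing for a common $\tau_1$ (Appendix C), so the marginals under $\pi_n^*$ converge to $z^*_n$.

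If $C=\epsilon N$, then $z^*$ is the stationary law of the constant policy $\epsilon$, whose load is always $C$, and we use that policy. Otherwise, let each arm use the constant policy $\epsilon$ and switch to $\pi^*_n$ at an independent time, equal to $j$ with probability $\eta(1-\eta)^j$. The load at time $t$ is at most
$$(1-\eta)^{t+1}\epsilon N+\sum_{j\le t}\eta(1-\eta)^j\big(C+2N\,2^{-(t-j)/\tau_1}\big),$$
which equals
$$C-(1-\eta)^t\Big[(1-\eta)(C-\epsilon N)-2N\eta\sum_{\ell\le t}\big((1-\eta)2^{1/\tau_1}\big)^{-\ell}\Big].$$
For small $\eta>0$ the bracket is positive for all $t$. The marginals then lie in $\mathcal Z$ and converge to $z^*$. ∎

The proof allows any number of penalties per user, and the constraints may be tight. Dualizing the capacity constraint of Fair-Relaxed gives one constrained problem per user at a common price, as in [1]. Under $\epsilon$-fairness, that decomposition therefore loses nothing in the finite system.

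Without a fairness requirement, optimal relaxed policies are typically deterministic in most states. A small perturbation is then enough.

**Theorem 4.** Let Assumption 1 hold. Consider $\tau_0$-mixing Markov policies, possibly deterministic, whose loads satisfy (F5) for some $\alpha\in(0,1/2]$. For $0<\zeta\le\alpha/2$, there is $A=(\tau_0\alpha^{-1}\ln(1/\zeta))^{O(1)}$ with the following property. If $N\ge(A/\zeta)^2$, there are finite-memory single-arm policies that can be implemented exactly and that change the law of $(s_{n,t},a_{n,t})$ by at most $\Delta_n$ in total variation, for all $t$, where
$$\max_n\Delta_n\le\zeta,\qquad\sum_n\Delta_n\le A\sqrt N .$$

*Proof.* Each arm inserts rare runs of fair coins into its policy. See Appendix C. ∎

Condition (F5) holds if every $\rho_{n,t}$ lies in $[\alpha,1-\alpha]$. For time-independent loads, it is enough that $\rho_t/N\in[2\alpha,1-2\alpha]$ and $N\ge\alpha^{-2}$, since the arms can be ordered greedily to keep every partial sum within $1$ of its proportional share.

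For example, suppose the original policies have load at most $C-A\sqrt N$ and meet the penalty bounds $B_n-\zeta$. The resulting scheduler is then feasible for SYSTEM, and it loses at most $A\sqrt N/(1-\beta)$ in total reward.

## 6 Limits of Exact Implementation

**Theorem 5.** (a) The order $\sqrt N$ in Theorem 4 cannot be improved. The conclusion of Theorem 2 can fail whenever $48\le N<1/(48\epsilon^2)$, even with $\tau_0=1$.

(b) Without Assumption 1, Theorem 2 fails for every even $N$, with $\epsilon=1/4$.

*Proof.* (a) Let all states be independent fair bits, and let $S=\sum_ns_{n,t}$. Under any exact implementation, at least $|S-\rho_t|-1$ arms have $a_{n,t}\ne s_{n,t}$. Since $N/2$ is a median of $S$, Hölder's inequality with the second and fourth moments gives
$$\sum_nP(a_{n,t}\ne s_{n,t})\ge E|S-N/2|-1\ge\sqrt{N/12}-1 .$$
For the policy $a=s$, the left side is at most $\sum_n\Delta_n$. For the policy $\pi(s)=\epsilon+(1-2\epsilon)s$, it equals $\epsilon N$, which is too small in the stated range.

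(b) Let each state be a fair bit that never changes, and let $\pi(s)=1/4+s/2$. The load is $N/2$. With probability $2^{-N}$ all states equal $1$. If every arm has its solo law, then almost surely on this event every arm has activation frequency $3/4$. This is impossible with $N/2$ activations per step. ∎

## 7 Conclusion

Sufficiently many mixing arms can share a hard capacity while each follows exactly the randomized policy designed for it. With probabilistic fairness, admission control and optimization under individual penalty constraints therefore reduce to the relaxed problem with no error. Three questions remain open: whether the exact scheduler can run in polynomial time, how $N_0$ truly depends on $\epsilon$, and whether the result extends to several resources.

## Appendix A. Proof of Lemma 1

Add a dummy coordinate, if needed, so that the sum of $p$ is an integer $k$. We use two known facts about independent Bernoulli variables conditioned on their sum. Their parameters can be chosen to give any mean vector with entries in $(0,1)$ and sum $k$ [17]. The conditioned variables are negatively associated [18]. Let $a$ have this law with mean $p$.

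Conditioning on one coordinate gives a law of the same kind. By negative correlation, it moves all the other means in the same direction. Since the sum is fixed, they move by at most $1$ in total. Conditioning twice proves (b).

For (a), write $P_{ij}=P(a_n=i,a_m=j)$. Let $\mathsf e_j$ be the elementary symmetric polynomials in the odds of the other underlying Bernoulli variables. Then
$$\varrho:=\frac{P_{11}P_{00}}{P_{10}P_{01}}=\frac{\mathsf e_{k-2}\,\mathsf e_k}{\mathsf e_{k-1}^2}.$$
Let $S,S'$ be independent copies of the set of other active coordinates given $(a_n,a_m)=(1,0)$, and put $J=|S\setminus S'|$. Expand both products over pairs of sets, and group the pairs by intersection and symmetric difference. A symmetric difference of size $2j$ occurs $\binom{2j}{j+1}$ times in the numerator and $\binom{2j}{j}$ times in the denominator. Hence $\varrho=E[J/(J+1)]$.

Let $q_l=P(l\in S)$. By (b), $EJ=\sum_lq_l(1-q_l)\ge d-3$. The events $\{l\in S\cap S'\}$ are negatively correlated, so $\operatorname{Var}J\le\sum_lq_l^2(1-q_l^2)\le2EJ$. Chebyshev's inequality gives $0\le1-\varrho\le10/(d-3)$. Finally,
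$$|\operatorname{Cov}(a_n,a_m)|=(1-\varrho)P_{10}P_{01}=(\varrho^{-1}-1)P_{11}P_{00},$$
and $P_{i,1-j}P_{1-i,j}\le P(a_n=i)P(a_m=j)$ for all $i,j$. This proves (a). ∎

## Appendix B. Proof of Theorem 1

### B.1 The invariant

Put
$$\Gamma=c_1b/\alpha,\qquad V_t=\exp\big(\Phi_t/(\Gamma U)\big),\qquad\bar V=8^{2/\kappa},\qquad\delta=\bar Ve^{-K/(2\Gamma)} .$$
The absolute constant $c_1$ is fixed in Lemma 3, and $c_0$ is chosen afterwards. Each of $\tau$, $1/\alpha$, $b$, $1/\kappa$, $\Gamma$ and $\ln\bar V$ is bounded by a fixed power of $\tau/\alpha\ge2$. For large $c_0$, each is therefore at most $K^{1/10}$, the number $K$ exceeds any prescribed absolute constant, and $\delta\le K^{-3}$. Also $\sqrt N\ge K^2$, because $K^2\sqrt N\le M\le N$.

Write $H^{nm}_t=(H_{n,t},H_{m,t})$. Histories at negative times are empty. We maintain the invariant
$$E[V_t\mid H^{nm}_t]\le\bar V\qquad\text{for all }n\ne m.\tag{$I_t$}$$

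Assume $(I_t)$. An arm $l$ is forced only if $\Phi_t\ge\max\{R,l\}$. Markov's and Jensen's inequalities give
$$P(G^c\mid H^{nm}_t)\le\delta,\qquad P(l\text{ is forced}\mid H^{nm}_t)\le\delta\epsilon_l,\qquad E[\Phi_t\mid H^{nm}_t]\le R.\tag{4}$$
The same bounds hold given a single history. So the compensation is well defined, and
$$|c_l|\le2\delta\epsilon_l,\qquad E\big[|e_l|\mid H^{nm}_t\big]\le3\delta\sigma_l,\qquad\sum_l|c_l|\le2\delta M\le U.\tag{5}$$
Lemma 2, applied to the two lag-$0$ coordinates, now gives
$$M/2\le\sum_n\chi_n\le2M\quad\text{and}\quad|Y|\le3bR\qquad\text{on }G.\tag{6}$$

Suppose (3) has a solution. On $G$, both action probabilities of every arm are within a factor $1+O(\gamma)$ of their solo values. Outside $G$, each $p_n$ equals $\pi_n$ or $q$. Thus $p\in(0,1)^N$. Moreover $\sum_np_n(1-p_n)\ge K$, by counting the free arms on $G$ and the forced arms outside $G$. So Lemma 1 applies.

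The next two lemmas complete an induction on $t$.

### B.2 What two arms can infer

**Lemma 3.** $(I_0)$ holds. Suppose $(I_t)$ holds and (3) has a solution at time $t$. Then $(I_{t+1})$ holds. Moreover, the conditional law of $H^{nm}_{t+1}$ given $H^{nm}_t$ lies pointwise between $\theta^{1/2}$ and $\theta^{-1/2}$ times that of two independent solo arms.

*Proof.* Fix $n\neq m$ and a possible value $o$ of $(a_{n,t},a_{m,t},s_{n,t+1},s_{m,t+1})$.

*Drift given $\mathcal F_t$ and $o$.* For $l\ne n,m$, let $p'_l$ be the conditional mean of $a_l$. By (1),
$$x_{l,t+1}-Tx_{l,t}=(p'_l-\pi_l)\psi_l+(a_l-p'_l)\psi_l+\big(x_{l,t+1}-E[x_{l,t+1}\mid s_{l,t},a_l]\big).$$
Only arms $l>\Phi_t$ enter $\xi_{t+1}$, and none of them is forced. By Lemma 1(b), (F3), (5) and (6), the norms of their first terms sum to at most
$$2b+bU+2M\gamma K^{-3}b=O(bU).$$
Arms $n$ and $m$ contribute $O(b)$ to $\xi_{t+1}$.

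Now fix a coordinate of lag $\ell$, and sum the second or the third terms over an interval $I$ of arms. The sum is centered and has sub-Gaussian norm $O(\theta^{2\ell}\sqrt{|I|})$. For the second terms, split the weights by sign and use negative association with Hoeffding's lemma. For the third terms, use independence given the actions. By Dudley's chaining inequality [19, Theorem 8.1.6], a process on $\{0,\dots,N\}$ that vanishes at one point and has increments of sub-Gaussian norm at most $\sqrt{|i-j|}$ has an absolute maximum of sub-Gaussian norm $O(\sqrt N)$. So the largest suffix sum has norm $O(\theta^{2\ell}\sqrt N)$.

Summing over coordinates with weights $\theta^{-\ell}$ shows that $\xi_{t+1}+b$ has conditional sub-Gaussian norm $O(bU)$. For a large absolute $c_1$, equation (2) gives
$$E[V_{t+1}\mid\mathcal F_t,o]\le2V_t^{1-\kappa}.\tag{7}$$
The same argument applies to the independent centered vectors $x_{l,0}$. It gives $E[V_0\mid H^{nm}_0]\le2$, which proves $(I_0)$.

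*Likelihood of $o$.* Let $\mathcal L$ be $P(o\mid\mathcal F_t)$ divided by the probability of $o$ for two independent solo arms. The transition probabilities cancel. On $G$, Lemma 1(a) gives $\mathcal L=1+O(\gamma)$. Outside $G$, a forced arm $l$ increases an action probability by a factor of at most $1/\epsilon_l\le\exp(\Phi_t/(U\sqrt K))$. Therefore, everywhere,
$$\mathcal L\le2\exp\big(2\Phi_t/(U\sqrt K)\big)\le2V_t^{\kappa/2}.\tag{8}$$
Outside $G$ we have $V_t^{\kappa/2}\le V_te^{-K/(2\Gamma)}$, so $E[\mathcal L1_{G^c}\mid H^{nm}_t]\le2\delta$. Together with (4), this gives
$$E[\mathcal L\mid H^{nm}_t]=1+O(\gamma)\in[\theta^{1/2},\theta^{-1/2}],$$
which is the claimed comparison.

*Bayes' rule.* By (7), (8) and Jensen's inequality,
$$E[V_{t+1}\mid H^{nm}_t,o]=\frac{E\big[\mathcal L\,E[V_{t+1}\mid\mathcal F_t,o]\mid H^{nm}_t\big]}{E[\mathcal L\mid H^{nm}_t]}\le8E\big[V_t^{1-\kappa/2}\mid H^{nm}_t\big]\le8\bar V^{1-\kappa/2}=\bar V .\qquad∎$$

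### B.3 The balancing equations are solvable

**Lemma 4.** If Algorithm 1 has been carried out at all times before $t$, then (3) has a solution at time $t$.

*Proof.* Each $H_{n,t}$ has its solo law. By Lemma 3, $(I_j)$ holds for $j\le t$, and the comparison holds at all earlier steps. In particular, (F2) gives
$$E[\chi_{m,j}\mid H^{nm}_{j-\tau}]\le\theta^{-\tau/2}\sigma_m\le2\sigma_m\qquad(0\le j\le t).\tag{9}$$

*Duality.* The history space is finite. The image of the box $|w_n|\le\gamma\chi_n1_G$ under the map $w\mapsto(\sum_nw_n,(E[w_n\mid H_{n,t}])_n)$ is compact and convex. By separation, it contains $(-Y,0)$ provided that
$$|E[Y\lambda]|\le\gamma\mathcal E,\qquad\mathcal E:=\sum_nE\big[1_G\chi_n|\lambda-f_n|\big],\tag{10}$$
for every $\mathcal F_t$-measurable $\lambda$ and all functions $f_n=f_n(H_{n,t})$. Fix such $\lambda$ and $f_n$. The idea is that arms can agree on $\lambda$ only if it is nearly determined by the distant past, which says almost nothing about $Y$.

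For $0\le j\le t$, define
$$\omega_n=\frac{\sigma_n}M,\qquad f_{n,j}=\frac{E[\chi_{n,t}f_n\mid H_{n,j-\tau}]}{\sigma_n},\qquad\Lambda_j=\sum_n\omega_nf_{n,j},\qquad D_j=\frac{16\,\mathcal E}{M}\,\theta^{-(t-j)/2}.$$

*Step 1: agreement estimates.* Since $P(G\mid H^{nm}_t)\ge1/2$, the triangle inequality and (6) give
$$\sum_{n\ne m}E\big[\chi_n\chi_m|f_n-f_m|\big]\le2\sum_{n\ne m}E\big[1_G\chi_n\chi_m(|f_n-\lambda|+|f_m-\lambda|)\big]\le8M\mathcal E .$$
For a pair $n,m$, let $\tilde E$ refer to the following experiment. Draw $H^{nm}_{j-\tau}$ from its true law. Then continue the two arms independently under their solo laws, each conditioned on being free at time $t$. By (F2), these conditioning events have probabilities $\sigma_n$ and $\sigma_m$. Applying the comparison of Lemma 3 over at most $t-j+\tau$ steps gives
$$\sum_{n\ne m}\omega_n\omega_m\tilde E|f_n-f_m|\le D_j .$$

Given $H^{nm}_{j-\tau}$, the variables $f_n$ and $f_m$ are independent in this experiment, with means $f_{n,j}$ and $f_{m,j}$. By Jensen's inequality, both $E|f_{n,j}-f_{m,j}|$ and $\tilde E|f_n-f_{m,j}|$ are at most $\tilde E|f_n-f_m|$. Since arm $n$ has its solo law,
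$$\sigma_n^{-1}E\big[\chi_n|f_n-f_{n,j}|\big]=\tilde E|f_n-f_{n,j}|\le2\tilde E|f_n-f_m| .$$
Using $\omega_n\le1/2$, we obtain
$$\sum_{n,m}\omega_n\omega_mE|f_{n,j}-f_{m,j}|\le D_j,\qquad\frac1M\sum_nE\big[\chi_n|f_n-f_{n,j}|\big]\le4D_j.\tag{11}$$
For $j<t$, (F2) gives $f_{n,j+1}-f_{n,j}=\sigma_n^{-1}E[\chi_n(f_n-f_{n,j})\mid H_{n,j+1-\tau}]$. Hence
$$\sum_n\omega_nE|f_{n,j+1}-f_{n,j}|\le4D_j.\tag{12}$$

*Step 2: unbiased perturbations.* Suppose that variables $Z_m$ and a constant $\nu$ satisfy $E[Z_m\mid H_{m,j}]=0$ and $E[|Z_m|\mid H^{nm}_{j-\tau}]\le\nu\sigma_m$ for all $n\ne m$. Then $E[Z_mf_{m,j}]=0$, so (11) gives
$$\Big|E\Big[\Lambda_j\sum_mZ_m\Big]\Big|=\Big|\sum_{n,m}\omega_nE\big[Z_m(f_{n,j}-f_{m,j})\big]\Big|\le\nu MD_j.\tag{13}$$

*Step 3: replacing $\lambda$ by $\Lambda_t$.* By (6), (9) and (11),
$$
\begin{aligned}
E\big[1_G|\lambda-\Lambda_t|\big]&\le\frac2M\sum_nE\big[1_G\chi_n\big(|\lambda-f_n|+|f_n-f_{n,t}|+|f_{n,t}-\Lambda_t|\big)\big]\\
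&\le\frac{2\mathcal E}M+8D_t+4D_t .
\end{aligned}
$$
Since $|Y|\le3bR\,1_G$ and $R\le M/K$, it follows that $|E[Y(\lambda-\Lambda_t)]|=O(b/K)\,\mathcal E$.

Let $X_j=\sum_nx_{n,j}(t-j)$ be the forecast, made at time $j$, of the excess demand at time $t$. Then $Y=X_t+\sum_me_m$. By (5) and (13), $|E[\Lambda_t\sum_me_m]|=O(\delta)\,\mathcal E$. It remains to bound $E[X_t\Lambda_t]$.

*Step 4: telescoping.* The variable $\Lambda_0$ is constant and $EX_0=0$, so
$$E[X_t\Lambda_t]=\sum_{j<t}E\big[X_{j+1}(\Lambda_{j+1}-\Lambda_j)\big]+\sum_{j<t}E\big[(X_{j+1}-X_j)\Lambda_j\big].$$

For the first sum, Lemma 2 gives $|X_{j+1}|\le2b\theta^{t-j-1}\Phi_{j+1}$. Each difference $f_{n,j+1}-f_{n,j}$ is a function of $H_{n,j+1}$, and $E[\Phi_{j+1}\mid H_{n,j+1}]\le R$ by (4). By (12), the sum has absolute value at most
$$\sum_{j<t}8bR\,\theta^{t-j-1}D_j=O(b\tau/K)\,\mathcal E .$$

For the second sum, put $\ell=t-j-1$. By (1), $E[X_{j+1}-X_j\mid\mathcal F_j]=\sum_mZ_m$, where
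$$Z_m=(e_{m,j}+w_{m,j})\,\psi_{m,j}(\ell).$$
Since $\psi_{m,j}$ is a function of $s_{m,j}$, we have $E[Z_m\mid H_{m,j}]=0$. The variable $w_{m,j}$ vanishes unless the state is free, so
$$|Z_m|\le\theta^{2\ell}\big(2|e_{m,j}|+K^{-3}\chi_{m,j}\big).$$
By (5) and (9), inequality (13) applies with $\nu=8K^{-3}\theta^{2\ell}$. The second sum therefore has absolute value $O(\tau K^{-3})\,\mathcal E$.

Altogether,
$$|E[Y\lambda]|=O(b\tau/K)\,\mathcal E=O(K^{-4/5})\,\mathcal E\le\gamma\mathcal E .$$
This proves (10), the lemma and Theorem 1. ∎

## Appendix C. Proofs of Theorems 2 and 4

In both proofs we enlarge each state by a window of $L+1$ flags. The flags are independent across arms and times and are unaffected by actions. The scheduler can generate them itself, so a scheduler for the enlarged arms is also one for the original arms.

Both constructions will have three properties.

* The enlarged policy is $m$-mixing for some $m>L$.
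* Being free is a function of the flag window.
* After a free state at time $t$, the next $L$ actions are fair coins, and $s_{t+L+1}$ is independent of the window at time $t+L+1$.

Put $\tau=2m$. Then (F1) follows from mixing, and (F2) follows because the window is renewed after $L+1$ steps.

Switching the action at a free state has no effect on the flags or on the means of the next $L$ actions. It changes the law of the enlarged state at time $t+L+1$ by at most $\operatorname{dob}(\bar P_n^L)\le2\cdot2^{-L/\tau_0}$. Its effect at a lag $\ell>L$ is therefore at most
$$2\cdot2^{-L/\tau_0}\,2^{-\lfloor(\ell-L-1)/m\rfloor}\le4\cdot2^{-L/\tau_0}\,2^{-\ell/\tau}.$$
So (F3) holds if
$$4\cdot2^{-L/\tau_0}\le K^{-3}.\tag{14}$$

### C.1 Proof of Theorem 2

Every transition matrix of an $\epsilon$-fair policy is entrywise at least $2\epsilon\bar P_n$. A product of $\tau_0$ such matrices thus has coefficient at most $1-(2\epsilon)^{\tau_0}/2$. Hence the policy is $\tau_1$-mixing, with $\tau_1=\tau_0\lceil2(2\epsilon)^{-\tau_0}\rceil$.

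Let the flags $\phi_t$ be Bernoulli$(\epsilon)$, and take the enlarged state $(s_t,\phi_t,\dots,\phi_{t+L})$. If $\phi_t=1$, activate with probability $1/2$. Otherwise activate with probability
$$\frac{\pi_{n,t}(s_t)-\epsilon/2}{1-\epsilon}\in[\epsilon/2,\,1-\epsilon/2].$$
When the arm runs alone, the window at time $t$ is independent of $(s_0,a_0,\dots,s_t)$. The original state-action process therefore still has law $Q_n$.

Call a state free if all its flags equal $1$, so that $\sigma_n=\sigma:=\epsilon^{L+1}$. After $L+1$ steps from any enlarged state, the window is fresh and the original state evolves under $\pi_n$. So the three properties hold with $m=L+1+\tau_1$.

Take $\alpha=\epsilon$, which gives (F5), and take $K=(\tau/\epsilon)^{c_0}$. Since $K$ is polynomial in $L$, condition (14) holds for some $L=O(\tau_0^2\ln(1/\epsilon))$. We have $\sqrt K\ge\tau/\epsilon\ge(L+2)\ln(1/\epsilon)$, so
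$$\epsilon_n\le\epsilon^{L+2}\le\min\{\epsilon/2,\sigma\}.$$
With $U=\sigma N/K^2$, this gives (F4). Finally, $U\ge\sqrt N$ once
$$N\ge N_0:=K^4/\sigma^2=\exp\big(O(\tau_0^2\ln^2(1/\epsilon))\big).$$
The enlarged system is flexible, and Theorem 1 applies. ∎

### C.2 Proof of Theorem 4

Put
$$m=L+1+2\tau_0,\qquad U=\sqrt N,\qquad K=\max\big\{(2\tau/\alpha)^{c_0},\ \ln^2(4\tau^2/\zeta)\big\}.$$
Let $L$ be the least positive integer satisfying (14). Then $A:=4\tau^2K^2$ has the stated size. Set $\sigma_n=\epsilon_n+K^2/\sqrt N$. The hypothesis on $N$ gives $\sigma_n\le\zeta/(2\tau^2)$. Comparison with an integral gives
$$\sum_n\epsilon_n\le(K+\sqrt K)Ue^{-\sqrt K}\le K^2U,$$
so $M\in[K^2U,2K^2U]$.

Let the flags $\phi_t$, for $t\ge-L$, be Bernoulli$(\sigma_n)$. The enlarged state is $(s_t,\phi_{t-L},\dots,\phi_t)$, and it is free if $\phi_t=1$. The modified policy uses a fair coin if some flag in the window equals $1$. Otherwise it uses $\pi_{n,t}$ clipped to $[\epsilon_n,1-\epsilon_n]$. This gives (F4).

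To check mixing, start from any two enlarged states and use the same new flags. With probability at least $1-m\sigma_n$, the next $m$ flags are all zero. On that event, the final windows agree and the last $2\tau_0$ steps use the clipped policy. The $m$-step coefficient is therefore at most
$$m\sigma_n+\tfrac14+4\tau_0\epsilon_n\le\tfrac12 .$$
The other two properties hold by construction, so (F1)–(F3) hold.

At each time, the modified action can be coupled with a draw from $\pi_{n,t}(s_t)$ so that they differ with probability at most $(L+2)\sigma_n$. Each step thus adds at most this much error to the state law, and the original matrices contract old errors by a factor $2$ every $\tau_0$ steps. The laws of $(s_{n,t},a_{n,t})$ consequently differ by at most
$$\Delta_n:=(2\tau_0+1)(L+2)\sigma_n\le\tau^2\sigma_n .$$
Hence $\Delta_n\le\zeta$ and $\sum_n\Delta_n\le A\sqrt N$. Each load moves by at most $\zeta\le\alpha/2$, so (F5) holds with $\alpha/2$ in place of $\alpha$. The modified system is flexible, and Theorem 1 applies. ∎
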